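# Exact Second Order Coresets: A Spectral Carathéodory Theorem for Data-efficient Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A second-order coreset is a weighted subset of the training data meant to reproduce its preconditioned gradient and its curvature. We study how small such a subset can be. Our main result joins Carathéodory's theorem with spectral sparsification. Given positive semidefinite $d\times d$ matrices with a positive definite sum, and any $m$ linear statistics, for every $k>d$ there are $m+k$ weighted examples that match the statistics exactly and approximate the sum within factors $(1-\rho)^{\pm2}$, where $\rho^2=2d/(d+k-\frac12)$.

For convex losses with a nonsingular Hessian, this gives a sharp threshold. A subset of $2d$ examples reproduces the Newton step exactly and preserves the Hessian within a factor polynomial in $d$. With $\lceil(2+\delta)d\rceil$ examples the factor depends only on $\delta$, and with $2d-1$ no bound is possible. For non-convex losses, the worst-case number of examples needed to retain a nondegenerate local minimum is $\Theta(\min\{d^2,\ d+d\sqrt\nu+\nu\sqrt d\})$, where $\nu$ measures the total negative curvature of the examples. The same technique gives the optimal order $(Cd)^{d/2}$ in the volumetric Helly theorem of Bárány, Katchalski and Pach.

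## 1. Introduction

Training on a small weighted subset is one of the most direct ways to reduce the cost of learning from a large dataset. A common strategy picks the subset so that its gradient is close to the full gradient (Mirzasoleiman et al., 2020; Killamsetty et al., 2021). Such a subset can have very different curvature from the data it replaces. For this reason, Pooladzandi et al. (2022) proposed AdaCore, which aims instead at the gradient preconditioned by the Hessian.

Their analysis starts from a subset with matching error $\epsilon$ and concludes convergence to a neighborhood of the optimum whose radius is proportional to $\epsilon$. It leaves open how many examples are needed, whether the error can be zero, and whether the subset retains the curvature of the full loss.

The standard tools do not settle these questions. First, Carathéodory's theorem matches $m$ statistics exactly with $m$ examples, but controls nothing else. Adding the Hessian to the statistics costs $d(d+1)/2$ examples. Second, spectral sparsification approximates the Hessian with barely more than $d$ examples, but it perturbs the gradient and so moves the minimizer. Third, discrepancy methods handle both requirements only down to a large constant multiple of $m+d$ examples. Finally, the examples of a non-convex loss have negative curvature, and reweighting them can turn a minimum into a saddle.

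Here, we show that the costs of the two requirements add. We propose *CARAthéodory second-order COREsets* (CaraCore), which removes examples one at a time while keeping the prescribed statistics fixed. For positive semidefinite Hessians, it matches $m$ statistics with $m+k$ examples, and its spectral guarantee depends only on $k$ and $d$. The guarantee holds down to $k=d$.

For convex losses, it follows that $2d$ is exactly the worst-case size at which a subset can reproduce the Newton step with controlled curvature. With $8d+1$ examples, the Hessian is preserved within a factor of four in each direction. Under strong convexity and Lipschitz Hessians, training to convergence on successive coresets of size $8d+2$ converges locally and quadratically to the exact optimum.

For non-convex losses, we determine the worst-case size up to constants in terms of a coordinate-free measure $\nu$ of negative curvature. It grows from order $d$ at $\nu=1$, through $d^{3/2}$ at $\nu=d$, to $d^2$ at $\nu=d^{3/2}$.

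Reaching exactly $2d$ also has a geometric consequence. If finitely many closed convex sets intersect in a body of volume one, then at most $2d$ of them intersect in a set of volume at most $(127d)^{d/2}$. The exponent is optimal. The best previous bound that we know of is $(Cd)^{3d/2}$.

Our results concern the size of coresets. The selection uses all per-example Hessians, and we claim no reduction in total training time.

## 2. Related Work

Craig (Mirzasoleiman et al., 2020) and GradMatch (Killamsetty et al., 2021) approximate the full gradient by submodular maximization and matching pursuit, respectively. AdaCore (Pooladzandi et al., 2022) applies submodular selection to diagonally preconditioned gradients. More recently, Liu et al. (2026) match statistics of gradient trajectories. Coresets for regression approximate the value of the loss (Boutsidis et al., 2013; Jambulapati et al., 2023), and hence preserve its minimizer only approximately.

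Exact coresets for least squares of size $O(d^2)$ follow from Carathéodory's theorem (Maalouf et al., 2019). Hanneke et al. (2025) show that $2d$ weighted examples are necessary and sufficient to recover an optimal least-squares solution. Thus the number $2d$ is known for preserving the solution. Our contribution at this size is a bound on the curvature that does not depend on the data.

Batson et al. (2012) approximate a sum of rank-one matrices by $k>d$ terms, with relative condition number $\big((1+\sqrt{d/k})/(1-\sqrt{d/k})\big)^2$. Linear-size sparsifiers also exist for arbitrary ranks (de Carli Silva et al., 2016) and in terms of stable rank (Cohen et al., 2016). Srivastava (2012) additionally controls a mean vector approximately.

The closest results use discrepancy (Reis & Rothvoss, 2020; Lau et al., 2025). These methods tolerate linear constraints numbering a small constant fraction of the current support, which leads to size $O(m+d/\epsilon^2)$ for spectral error $\epsilon$. Our bound has coefficient one on $m$ and extends to the smallest possible size, $m+d$.

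We use moving resolvent barriers, an idea of Batson et al. (2012), together with backward deletion, as in Avron & Boutsidis (2013). Our elimination lemma is an elementary instance of the trace-duality estimates for nuclear operators (Pietsch, 1987).

## 3. Background and Problem Setting

Let $\mathcal L(w)=\sum_{i=1}^n l_i(w)$, where $w\in\mathbb R^d$ and each $l_i$ is twice continuously differentiable. At a given $w$, write

$$g_i=\nabla l_i(w),\qquad H_i=\nabla^2l_i(w),\qquad g=\sum_i g_i,\qquad H=\sum_iH_i .$$

We assume throughout that $H\succ0$. Newton's method subtracts the preconditioned gradient $H^{-1}g$ from $w$. A local minimum is *nondegenerate* if its Hessian is positive definite.

A *weighted subset* is a vector $\gamma\in\mathbb R^n_{\ge0}$ with support $S$. Its loss is $\mathcal L_S=\sum_i\gamma_il_i$, with gradient $g_S$ and Hessian $H_S$. It *matches* vectors $b_1,\dots,b_n\in\mathbb R^m$ if

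$$\sum_i\gamma_ib_i=\sum_ib_i .$$

We seek a small $S$ with

$$H_S^{-1}g_S=H^{-1}g\qquad\text{and}\qquad \kappa^{-1}H\preceq H_S\preceq\kappa H. \tag{1}$$

The objective of AdaCore sums individually preconditioned gradients. We use $H_S^{-1}g_S$ because it is the step that Newton's method takes on the subset, and it is defined even when each $H_i$ is singular.

The first requirement in (1) is linear in the weights. The vectors

$$b_i=g_i-H_iH^{-1}g \tag{2}$$

sum to zero. When $H_S\succ0$, matching them is equivalent to $H_S^{-1}g_S=H^{-1}g$.

## 4. CaraCore: Exact Second Order Coresets

We first show what goes wrong below $2d$ examples. We then state the guarantees for convex losses, describe the selection, and turn to non-convex losses and convergence. Proofs not given here are in Appendix A.

### 4.1 When Matching the Gradient Is Not Enough

For $\eta\ge0$, consider the $2d$ convex losses

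$$l_{j,\pm}(w)=\tfrac12(w_j\pm1)^2+\tfrac\eta2\|w\|^2,\qquad j=1,\dots,d. \tag{3}$$

At $w=0$ we have $g=0$, and $H$ is a multiple of the identity. Two examples already match the gradient.

**Proposition 4.1.** *For the losses (3) at $w=0$, every weighted subset with $g_S=0$ and $|S|<2d$ satisfies $\lambda_{\min}(H_S)\le\eta d\,\lambda_{\max}(H_S)$.*

*Proof.* The condition $g_S=0$ forces $\gamma_{j,+}=\gamma_{j,-}$ for all $j$, so some pair is absent. If the total weight is $\Gamma$, then $\lambda_{\min}(H_S)=\eta\Gamma$ and $\lambda_{\max}(H_S)\ge\Gamma/d$. ∎

Letting $\eta\to0$ shows that no $\kappa$ depending only on $d$ is attainable in (1) with fewer than $2d$ examples, even if every loss is strongly convex.

### 4.2 Exact Second-order Coresets

**Theorem 4.2 (Spectral Carathéodory theorem).** *Assume that $H_i\succeq0$ for all $i$ and $H\succ0$. Let $b_1,\dots,b_n\in\mathbb R^m$ be arbitrary.*

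*(a) For every integer $k>d$, there is a weighted subset with $|S|\le m+k$ that matches the $b_i$ and satisfies*

$$(1-\rho)^2H\preceq H_S\preceq(1-\rho)^{-2}H,\qquad \rho=\sqrt{\frac{2d}{d+k-\frac12}} .$$

*(b) There is a weighted subset with $|S|\le m+d$ that matches the $b_i$ and satisfies*

$$\frac{1}{200d^3}H\preceq H_S\preceq200d^2H .$$

*Both can be found deterministically in polynomial time in exact real arithmetic.*

For large $k$ the error is $O(\sqrt{d/k})$. This order is optimal for $k\ll d^2$ even when $m=0$ (Batson et al., 2012). Our constants are weaker than those of the unconstrained theorem, and we do not claim that the powers of $d$ in (b) are optimal.

The geometric mean of the eigenvalues can be kept within an absolute constant, even at $k=d$.

**Theorem 4.3.** *Under the same assumptions, for every integer $k\ge d$ there is a weighted subset with $|S|\le m+k$ that matches the $b_i$, has $H_S\succ0$, and satisfies*

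$$\operatorname{tr}(H^{-1}H_S)-\log\det(H^{-1}H_S)-d\le d^2/k .$$

Applying Theorem 4.2 to the vectors (2) solves Problem (1) at every size not excluded by Proposition 4.1.

**Corollary 4.4.** *Assume that each $l_i$ is convex and $H\succ0$. For every integer $s\ge2d$, some weighted subset of at most $s$ examples satisfies (1), with*

$$\kappa=\Big(1-\sqrt{\tfrac{4d}{2s-1}}\Big)^{-2}\quad\text{if }s>2d,\qquad\qquad\kappa=200d^3\quad\text{if }s=2d.$$

In particular, $s=\lceil(2+\delta)d\rceil$ gives $\kappa=O(\delta^{-2})$ for $0<\delta\le1$, and $s=8d+1$ gives $\kappa\le4$. We may also append $g_i$ and $\operatorname{diag}(H_i)$ to $b_i$. At a cost of $2d$ more examples, the same subset then reproduces the gradient and the Hessian diagonal exactly.

**One coreset for quadratic losses.** Suppose the $l_i$ are convex quadratics and $w_*$ minimizes $\mathcal L$. A subset satisfying (1) at one point has minimizer $w_*$ and satisfies (1) everywhere. Hence, for all $w$,

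$$\kappa^{-1}\big(\mathcal L(w)-\mathcal L(w_*)\big)\le\mathcal L_S(w)-\mathcal L_S(w_*)\le\kappa\big(\mathcal L(w)-\mathcal L(w_*)\big).$$

### 4.3 Extracting the Coresets

The usual proof of Carathéodory's theorem moves the weights along any direction that preserves the constraints, until one weight vanishes. The key observation is that a space of $D$ such directions contains one whose effect on the Hessian is comparable to deleting one example out of $D$.

**Lemma 4.5 (Elimination).** *Let $(z_i)_{i\in S}$ be vectors in a Euclidean space. Let $\mathcal U\subseteq\mathbb R^S$ be a subspace of dimension at least $D\ge1$. There is $\xi\in\mathcal U$, computable by linear algebra, with*

$$\max_i\xi_i=1\qquad\text{and}\qquad\Big\|\sum_i\xi_iz_i\Big\|\le\frac1D\sum_i\|z_i\| .$$

The bound does not depend on the number of constraints that define $\mathcal U$. The update $\gamma_i\leftarrow\gamma_i(1-\xi_i)$ keeps the weights nonnegative and removes at least one example.

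CaraCore starts from the full data and keeps the spectrum of $H^{-1}H_S$ between two barriers. At each step it widens the barriers slightly. It then applies Lemma 4.5 in a norm that penalizes movement near either barrier. The steps are specified in Appendix A.2.

### 4.4 Extending to Non-convex Models

We now allow indefinite $H_i$, still with $H\succ0$. Write $H^{-1/2}H_iH^{-1/2}=P_i-N_i$, where $P_i,N_i\succeq0$ are the positive and negative parts. Define the *negative mass*

$$\nu=\sum_i\operatorname{tr}N_i .$$

It vanishes for convex losses and is invariant under invertible linear changes of the parameters. Put

$$s(d,\nu)=\min\{d^2,\ d+d\sqrt\nu+\nu\sqrt d\}.$$

**Theorem 4.6.** *There are absolute constants $C,c>0$ such that the following hold.*

*(a) Let the $H_i$ be symmetric, with $H\succ0$ and negative mass $\nu$. For any $b_i\in\mathbb R^m$, some weighted subset with $|S|\le m+C\,s(d,\nu)$ matches the $b_i$ and satisfies $\frac12H\preceq H_S\preceq\frac32H$.*

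*(b) For every $d\ge2$ and $\nu\ge0$, there are quadratic losses with a nondegenerate minimum at $0$ and negative mass at most $\nu$, such that every weighted subset with a nondegenerate minimum at $0$ has $|S|\ge c\,s(d,\nu)$.*

Taking $b_i=g_i$ in (a) shows that $O(s(d,\nu))$ examples retain any nondegenerate local minimum. Taking the vectors (2) preserves the Newton step. In the non-convex instances behind (b), two examples match the gradient exactly, yet every small nonempty subset that matches it has a direction of negative curvature.

### 4.5 Convergence Analysis

Newton's method on the subsets of Corollary 4.4, reselected at each step, has exactly the iterates of Newton's method on the full data. Control of the curvature also allows training to convergence on each subset, with any optimizer.

**Theorem 4.7.** *Assume that each $l_i$ is convex with $M_i$-Lipschitz Hessian, and that $\mathcal L$ is $\alpha$-strongly convex with minimizer $w_*$. Let $M=\sum_iM_i>0$. At $w$, apply Theorem 4.2(a) with $k=7d+1$ to the vectors (2) with $M_i$ appended, so that $|S|\le8d+2$. If $\|w-w_*\|\le\alpha/(16M)$, then $\mathcal L_S$ has a unique minimizer $w^+$, and*

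$$\|w^+-w_*\|\le\frac{8M}{\alpha}\|w-w_*\|^2 .$$

From such a starting point, $O(\log\log(1/\epsilon))$ selections reduce the distance to $w_*$ below $\epsilon\alpha/M$. No bound on the largest eigenvalue of the Hessian is needed.

## 5. An Application to Convex Geometry

Bárány et al. (1982) proved that the volume of an intersection of convex sets is witnessed by $2d$ of them, up to a factor $d^{2d^2}$. Naszódi (2016) confirmed their conjecture that a factor $d^{O(d)}$ suffices, with the bound $(Cd)^{2d}$. Brazitikos (2017) obtained $(Cd)^{3d/2}$, and $(Cd)^d$ when a larger constant multiple of $d$ sets is allowed. Theorem 4.3 gives the optimal exponent with $2d$ sets.

**Theorem 5.1.** *Let a finite family of closed convex sets in $\mathbb R^d$ have a compact intersection $K$ with nonempty interior. Then at most $2d$ of the sets have an intersection of volume at most $(2\pi e^3d)^{d/2}\operatorname{vol}(K)$.*

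The standard example of half-spaces tangent to a ball shows that the factor cannot be smaller than $(d/(2\pi e))^{d/2}$. We recall the argument in Appendix A.6.

## 6. Conclusion

For positive semidefinite Hessians, exact linear constraints and spectral approximation can be combined at a cost of one example per constraint. This places the threshold for exact second-order coresets of convex losses at $2d$. Without convexity, the worst-case size is $\Theta(s(d,\nu))$. We have not determined whether the exact constant of Batson et al. (2012) survives the constraints. Since the sizes are at least linear in $d$, useful guarantees for models with more parameters than examples will need further assumptions.

## A. Proofs of Theorems

Call $\gamma\ge0$ *feasible* if it matches the $b_i$. For symmetric matrices $A_i$, write $A(\gamma)=\sum_i\gamma_iA_i$. In Theorems 4.2, 4.3 and 4.6(a) we take $A_i=H^{-1/2}H_iH^{-1/2}$, so that $A(\mathbf 1)=I$. For computation, a Cholesky factor of $H$ serves equally well.

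### A.1 Removing One Example

*Proof of Lemma 4.5.* Let $Z\xi=\sum_i\xi_iz_i$. It suffices to find a nonzero $v\in\mathcal U$ with

$$\|Zv\|\le\frac{\|v\|_\infty}{D}\sum_i\|z_i\|,$$

and then divide $v$ by an entry of largest absolute value. If $Z$ vanishes on a nonzero vector of $\mathcal U$, take that vector.

Otherwise, let $Px$ be the unique minimizer of $\|Z(x-v)\|$ over $v\in\mathcal U$. Then $P$ is a linear projection onto $\mathcal U$, so

$$\sum_i\|Pe_i\|_\infty\ge\operatorname{tr}P=\dim\mathcal U\ge D .$$

Also, $ZPe_i$ is the orthogonal projection of $z_i$ onto $Z\mathcal U$, so $\sum_i\|ZPe_i\|\le\sum_i\|z_i\|$. Comparing the two sums shows that some nonzero column $v=Pe_i$ has the required property. ∎

**Lemma A.1.** *Let $A_i\succeq0$. Let $\gamma$ be feasible with support of size $m+1+D$, and let $A=A(\gamma)\ne0$. Let $R_-,R_+\succ0$ and $a_-,a_+>0$. Assume that*

$$\operatorname{tr}\big(A(R_-+R_+)\big)\le t<D,$$

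*and put $\sigma=\operatorname{tr}\big(A(a_-R_-^2+a_+R_+^2)\big)$. Then there is a feasible $\gamma'$ with smaller support such that $X=A-A(\gamma')$ satisfies $R_\pm^{-1}\pm X\succ0$ and*

$$\sum_\pm a_\pm\operatorname{tr}\big[(R_\pm^{-1}\pm X)^{-1}\big]\le\sum_\pm a_\pm\operatorname{tr}R_\pm+\frac{t\sigma}{D(D-t)} .$$

*Proof.* For symmetric $X$, put $Y_\pm=R_\pm^{1/2}XR_\pm^{1/2}$ and define

$$\beta(X)^2=\sum_\pm\|Y_\pm\|_F^2,\qquad q(X)=\sum_\pm a_\pm\operatorname{tr}(R_\pm Y_\pm^2),$$

$$\|X\|_\circ^2=\beta(X)^2+\frac{2(D-t)}{\sigma}q(X).$$

This is a Euclidean norm on symmetric matrices. Let

$$z_i=\gamma_iA_i,\qquad x_i=\operatorname{tr}\big(z_i(R_-+R_+)\big),\qquad y_i=\operatorname{tr}\big(z_i(a_-R_-^2+a_+R_+^2)\big).$$

Every $Y\succeq0$ satisfies $Y^2\preceq(\operatorname{tr}Y)Y$. Hence $\beta(z_i)\le x_i$ and $q(z_i)\le x_iy_i$. Since $\sum_ix_i\le t$ and $\sum_iy_i=\sigma$, Cauchy–Schwarz gives

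$$\sum_i\|z_i\|_\circ\le\sum_i\sqrt{x_i}\,\sqrt{x_i+\tfrac{2(D-t)}\sigma y_i}\le\sqrt{t(2D-t)} .$$

Let $\mathcal U$ consist of the $\xi\in\mathbb R^S$ such that, with $X=\sum_i\xi_iz_i$,

$$\sum_i\xi_i\gamma_ib_i=0,\qquad\operatorname{tr}\big(X(a_-R_-^2-a_+R_+^2)\big)=0. \tag{4}$$

Its dimension is at least $D$. Take $\xi$ from Lemma 4.5 and set $\gamma_i'=\gamma_i(1-\xi_i)$. This vector is feasible and has smaller support.

With $\theta=t/D$, we have $\|X\|_\circ^2\le2\theta-\theta^2<1$. Thus $\beta=\beta(X)<1$, which gives $R_\pm^{-1}\pm X\succ0$. Moreover,

$$\frac{2(D-t)}\sigma q(X)\le2\theta-\theta^2-\beta^2\le2\theta(1-\beta). \tag{5}$$

Finally, $(I\pm Y_\pm)^{-1}\preceq I\mp Y_\pm+Y_\pm^2/(1-\beta)$. Take the trace against $a_\pm R_\pm$ and sum over the two signs. The linear terms cancel by (4). The quadratic terms total $q(X)/(1-\beta)$, which is at most $t\sigma/(D(D-t))$ by (5). ∎

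### A.2 Proof of Theorem 4.2

**Part (a).** For barriers $0<a_-<a_+$ and $a_-I\prec A\prec a_+I$, let

$$R_-=(A-a_-I)^{-1},\qquad R_+=(a_+I-A)^{-1},$$

and define

$$\Phi_{a_-,a_+}(A)=\operatorname{tr}\big(A(R_-+R_+)\big)=a_-\operatorname{tr}R_-+a_+\operatorname{tr}R_+ . \tag{6}$$

The two expressions agree because $AR_-=I+a_-R_-$ and $AR_+=a_+R_+-I$.

Set $\bar k=k-\frac12$ and $t=2d/\rho-d$. Since $\bar k+d=2d/\rho^2$ and $\rho<1$,

$$\bar k-t=(\bar k+d)(1-\rho)>0. \tag{7}$$

Start with $\gamma=\mathbf 1$, $a_-=1-\rho$ and $a_+=(1-\rho)^{-1}$. The initial potential is $d/\rho+d(1-\rho)/\rho=t$. While $|S|>m+k$, repeat the following steps.

1. Set $D=|S|-m-1$ and $c_D=t/(D(D-t))$. Note that $D\ge k>t$.
2. Replace the barriers by $a_-'=a_-/(1+c_D)$ and $a_+'=(1+c_D)a_+$.
3. Apply Lemma A.1, using the new barriers as coefficients and their resolvents as $R_\pm$.

We claim that the spectrum stays strictly between the barriers and that $\Phi\le t$ throughout. For an eigenvalue $\lambda\in(a_-,a_+)$,

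$$\frac{\lambda}{\lambda-a_-}-\frac{\lambda}{\lambda-a_-'}=\frac{c_Da_-'\lambda}{(\lambda-a_-)(\lambda-a_-')}\ge\frac{c_Da_-'\lambda}{(\lambda-a_-')^2},$$

$$\frac{\lambda}{a_+-\lambda}-\frac{\lambda}{a_+'-\lambda}=\frac{c_Da_+\lambda}{(a_+-\lambda)(a_+'-\lambda)}\ge\frac{c_Da_+'\lambda}{(a_+'-\lambda)^2}.$$

The last inequality holds because $a/(a-\lambda)$ decreases in $a>\lambda$. Summing over the eigenvalues, Step 2 lowers $\Phi$ by at least $c_D\sigma$, where $\sigma$ is the quantity in Lemma A.1 for the new barriers. By (6), the lemma applies in Step 3 and raises $\Phi$ by at most $c_D\sigma$. This proves the claim.

It remains to bound the movement of the barriers. Let $f(y)=1-t/y$. For $D\ge k$,

$$1+c_D\le1+\frac{t}{(D+\frac12)(D-\frac12-t)}=\frac{f(D+\frac12)}{f(D-\frac12)} .$$

The values of $D$ that occur are distinct integers, each at least $k$. By telescoping and (7),

$$\prod_D(1+c_D)\le\frac1{f(\bar k)}=\frac{\bar k}{\bar k-t}\le\frac1{1-\rho}.$$

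The final barriers therefore lie in $[(1-\rho)^2,(1-\rho)^{-2}]$.

**Part (b).** Apply (a) with $k=d+1$. Then

$$1-\rho\ge\frac{1-\rho^2}{2}=\frac1{8d+2}\ge\frac1{10d},$$

so $A=A(\gamma)$ has spectrum in $[1/(100d^2),100d^2]$. If $|S|\le m+d$, we are done.

Otherwise $|S|=m+d+1$. Apply Lemma 4.5 in the Frobenius norm, with

$$z_i=\gamma_iA^{-1/2}A_iA^{-1/2},\qquad\mathcal U=\Big\{\xi\in\mathbb R^S:\sum_i\xi_i\gamma_ib_i=0\Big\}. \tag{8}$$

Here $\sum_i\|z_i\|_F\le\sum_i\operatorname{tr}z_i=d$ and $\dim\mathcal U\ge d+1$. Hence $\|\sum_i\xi_iz_i\|_F\le d/(d+1)$. The weights $\gamma_i'=\gamma_i(1-\xi_i)$ are feasible, have support of size at most $m+d$, and satisfy

$$\frac{A}{d+1}\preceq A(\gamma')\preceq2A .$$

This gives (b). There are at most $n$ removals, each computed by linear algebra of polynomial size. ∎

### A.3 Proof of Theorem 4.3

Let $F(A)=\operatorname{tr}A-\log\det A-d$ for $A\succ0$, and $F=+\infty$ otherwise. Its sublevel sets are compact. Let $v_D$ be the infimum of $F(A(\gamma))$ over feasible $\gamma$ with $|S|\le m+D$. These matrices $A(\gamma)$ form a finite union of polyhedra, so the infimum is attained whenever it is finite. For $D\ge n-m$ we have $v_D=0$.

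Fix $D>k$ with $v_D<\infty$, and let $\gamma$ attain it. If $|S|<m+D$, then $v_{D-1}=v_D$. Otherwise, apply Lemma 4.5 to (8), with $A=A(\gamma)$. It gives $\xi$ such that $Y=\sum_i\xi_iz_i$ has $\|Y\|_F\le d/D<1$.

The weights $\gamma_i(1-h\xi_i)$ are feasible for all small $h$ of either sign. By minimality, the derivative of $F$ along this line vanishes at $h=0$. Expanding $-\log\det(I-Y)$, the change at $h=1$ is therefore $\sum_{j\ge2}\operatorname{tr}(Y^j)/j$. The support shrinks at $h=1$, and $|\operatorname{tr}(Y^j)|\le\|Y\|_F^j$ for $j\ge2$. Thus

$$v_{D-1}\le v_D+\sum_{j\ge2}\frac{(d/D)^j}{j}.$$

Sum over $D>k$ and use $\sum_{D>k}D^{-j}\le k^{1-j}/(j-1)$. Since $d\le k$,

$$v_k\le\sum_{j\ge2}\frac{k\,(d/k)^j}{j(j-1)}\le\frac{d^2}{k}. \qquad∎$$

### A.4 Proof of Theorem 4.6

We first prove a constrained version of stable-rank sparsification (Cohen et al., 2016).

**Lemma A.2.** *Let $A_i\succeq0$ have a nonzero sum $\bar A\preceq I$ with $\operatorname{tr}\bar A\le\tau$. For $0<\epsilon\le1$, there is a feasible $\gamma$ with $|S|\le m+3+112\tau/\epsilon^2$ and $\|A(\gamma)-\bar A\|\le\epsilon$.*

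*Proof.* Append $\operatorname{tr}A_i$ to $b_i$, so that $\operatorname{tr}A(\gamma)=\operatorname{tr}\bar A$ throughout. Let $E=A(\gamma)-\bar A$. For $u>\|E\|$, put

$$G_u=E^2(u^2I-E^2)^{-1}.$$

We maintain $\|E\|<u$ and $\operatorname{tr}G_u\le\tau$, starting from $\gamma=\mathbf 1$ and $u=\epsilon/2$.

Let $k=\lceil112\tau/\epsilon^2\rceil+1$. While $|S|>m+1+k$, set $D=|S|-m-2\ge k$ and move the barrier to $v$, where

$$v^2=u^2+84\tau/D^2 .$$

The values of $D$ will be distinct, so every barrier satisfies $v^2\le\epsilon^2/4+84\tau/(k-1)\le\epsilon^2$. In particular, $A=A(\gamma)\preceq2I$.

Put $\eta=1-u^2/v^2$ and $W=\operatorname{tr}\big(G_v(I+G_v)\big)$. On each eigenvalue of $E$, one checks that

$$G_u-G_v=\eta\,G_u(I+G_v).$$

The right side dominates both $\eta G_u$ and $\eta G_v(I+G_v)$. Since $\operatorname{tr}G_u\le\tau$, it follows that

$$\operatorname{tr}G_v\le\tau-\eta\max\{\tau,W\}. \tag{9}$$

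Now apply Lemma A.1 with $R_\pm=(vI\mp E)^{-1}$ and $a_\pm=v/2$. We have

$$R_-+R_+=\tfrac2v(I+G_v),$$

$$\tfrac v2(R_-^2+R_+^2)=\tfrac1v(I+G_v)(I+2G_v)\preceq\tfrac1v\big(I+3G_v(I+G_v)\big).$$

Using $\operatorname{tr}A\le\tau$ and $A\preceq2I$, we may take $t=6\tau/v$, and we have $\sigma\le7\max\{\tau,W\}/v$. Note that $t\le12\tau/\epsilon\le D/2$.

By the first identity, $\sum_\pm a_\pm\operatorname{tr}R_\pm$ equals $\operatorname{tr}G_v$ plus a constant. The removal therefore keeps $\|E\|<v$ and raises $\operatorname{tr}G_v$ by at most

$$\frac{2t\sigma}{D^2}\le\frac{84\tau}{v^2D^2}\max\{\tau,W\}=\eta\max\{\tau,W\}.$$

By (9), the invariant is preserved. At termination, $|S|\le m+1+k$ and $\|E\|\le\epsilon$. ∎

**Part (a).** The conic form of Carathéodory's theorem matches the $b_i$ and the $H_i$ exactly with $m+d(d+1)/2$ examples. Put

$$y=\sqrt{\nu(d+2\nu)/d},\qquad\text{so that}\qquad yd\le d\sqrt\nu+\nu\sqrt{2d}.$$

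It remains to achieve size $m+O(d+\nu+yd)$. If $y\ge d$, the exact subset does so.

Otherwise let $r=\lfloor y\rfloor<d$ and $N=\sum_iN_i$. Then $\sum_iP_i=I+N$. Let $\Pi$ project onto the orthogonal complement of the top $r$ eigenvectors of $N$, so that $\|\Pi N\Pi\|\le\nu/(r+1)$. Append to $b_i$ the products of $A_i$ with these $r$ eigenvectors. This adds $rd$ constraints.

Set $\Lambda=1+\nu/(r+1)$. Apply Lemma A.2 to the block-diagonal matrices

$$\Lambda^{-1}\big(\Pi P_i\Pi\oplus\Pi N_i\Pi\big),\qquad\text{with}\quad\tau=\frac{d+2\nu}{\Lambda},\quad\epsilon=\frac1{4\Lambda}.$$

The appended constraints and symmetry give $A(\gamma)-I=\Pi(A(\gamma)-I)\Pi$. Each of the two blocks contributes at most $1/4$ to its norm, so $\|A(\gamma)-I\|\le1/2$. Since $r+1>y$, the support has size at most

$$m+rd+3+1792(d+2\nu)\Lambda\le m+yd+3+1792(d+2\nu+yd).$$

**Part (b).** Now let $y=\max\{\sqrt{\nu/32},\ \nu/(4\sqrt d)\}$. If $y<1$, then $s(d,\nu)\le11d$, and Proposition 4.1 with $\eta=0$ proves the claim.

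Suppose $y\ge1$. Set

$$p=\lfloor d/2\rfloor,\qquad r=\min\{p,\lfloor y\rfloor\},\qquad\mu=\sqrt{8/p}.$$

For each $a\in\{1,\dots,r\}$ and $b\in\{p+1,\dots,2p\}$, take a quadratic loss whose derivatives at $0$ are

$$g_{ab}=e_1,\qquad H_{ab}=\mu(e_ae_b^\top+e_be_a^\top)+\frac1{2r}e_be_b^\top .$$

Add one more loss, with $g_0=-rp\,e_1$ and $H_0=I-\sum_{a,b}H_{ab}$. Then $g=0$ and $H=I$.

*Negative mass.* The two nonzero eigenvalues of $H_{ab}$ have product $-\mu^2$, and the positive one is at least $\max\{\mu,1/(2r)\}$. These examples therefore contribute at most

$$rp\min\{\mu,2r\mu^2\}=\min\{r\sqrt{8p},16r^2\}.$$

The matrix $H_0$ is a positive diagonal matrix minus a matrix with nonzero eigenvalues $\pm\sqrt{8r}$. It contributes at most $\sqrt{8r}$. The total is at most $\min\{4r\sqrt d,32r^2\}$, which is at most $\nu$ because $r\le y$.

*Small subsets have negative curvature.* Let $\gamma\ne0$ satisfy $g_S=0$ and $|S|\le rp/2$. Then $\sum_{a,b}\gamma_{ab}=rp\,\gamma_0$, so we may normalize $\gamma_0=1$. The diagonal entries

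$$(H_S)_{bb}=\frac12+\frac1{2r}\sum_a\gamma_{ab}$$

are positive and sum to $p$. Some $a$ has $\gamma_{ab}=0$ on a set $J$ of at least $p/2$ indices $b$. We have $(H_S)_{aa}=1$ and $(H_S)_{ab}=-\mu$ for $b\in J$, and entries between distinct indices of $J$ vanish. For $v=e_a+\frac\mu2\sum_{b\in J}e_b$, this gives

$$v^\top H_Sv\le1-\mu^2|J|+\frac{\mu^2p}{4}\le-1 .$$

Thus more than $rp/2$ examples are needed. Since $p\ge d/3$ and $s(d,\nu)\le\min\{d^2,11yd\}$,

$$\frac{rp}{2}\ge\min\Big\{\frac{d^2}{18},\frac{yd}{12}\Big\}\ge\frac{s(d,\nu)}{132}. \qquad∎$$

### A.5 Proof of Theorem 4.7

Here $\rho\le1/2$, so $\frac14H\preceq H_S\preceq4H$ and $H_S\succeq\frac\alpha4I$. Since $\sum_i\gamma_iM_i=M$, both $\mathcal L$ and $\mathcal L_S$ have $M$-Lipschitz Hessians. Let $h=\|w-w_*\|$. If $h=0$, then $g_S=0$ and the claim is immediate, so assume $h>0$.

By Taylor's theorem,

$$0=g+H(w_*-w)+\zeta,\qquad\nabla\mathcal L_S(w_*)=g_S+H_S(w_*-w)+\zeta_S,$$

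with $\|\zeta\|,\|\zeta_S\|\le Mh^2/2$. Since $g_S=H_SH^{-1}g$, we obtain $\nabla\mathcal L_S(w_*)=\zeta_S-H_SH^{-1}\zeta$. Writing $\|x\|_B^2=x^\top Bx$,

$$\|\nabla\mathcal L_S(w_*)\|_{H_S^{-1}}\le\|\zeta_S\|_{H_S^{-1}}+2\|\zeta\|_{H^{-1}}\le\frac{2Mh^2}{\sqrt\alpha}.$$

On the ball of radius $h$ about $w_*$, we have $\nabla^2\mathcal L_S\succeq H_S-2MhI\succeq\frac12H_S$. For $\|x\|\le h$, it follows that

$$\langle\nabla\mathcal L_S(w_*+x),x\rangle\ge\|x\|_{H_S}\Big(\frac{\sqrt\alpha}{4}\|x\|-\frac{2Mh^2}{\sqrt\alpha}\Big).$$

This is positive once $\|x\|>8Mh^2/\alpha$, and that radius is at most $h/2$. By convexity, $\mathcal L_S$ strictly increases along every ray from $w_*$ beyond this radius. Its minimum is therefore attained within that radius, where it is strongly convex. ∎

### A.6 Proof of Theorem 5.1

Let $B$ be the Euclidean unit ball, with volume $\omega_d\le(2\pi e/d)^{d/2}$. We use three classical facts (see Schneider, 2014).

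- **John's theorem.** After an affine map, $B\subseteq K$, and there are finitely many unit vectors $u_j\in\partial K$ and weights $c_j>0$ with $\sum_jc_ju_j=0$ and $\sum_jc_ju_ju_j^\top=I$.
- **Zonotope volume.** For $a_j\ge0$, the body $Z=\sum_ja_j[-u_j,u_j]$ has volume $2^d\sum_{|J|=d}\big(\prod_{j\in J}a_j\big)|\det(u_j)_{j\in J}|$.
- **Blaschke–Santaló inequality.** An origin-symmetric convex body $Z$ and its polar satisfy $\operatorname{vol}(Z)\operatorname{vol}(Z^\circ)\le\omega_d^2$.

The claim is affine invariant, so put $K$ in John's position. Apply Theorem 4.3 with $H_j=c_ju_ju_j^\top$, $b_j=c_ju_j$ and $m=k=d$. We obtain weights $a_j=\gamma_jc_j$ on a set $S$ of at most $2d$ indices, such that

$$\sum_ja_ju_j=0\qquad\text{and}\qquad F(Q)\le d,\quad\text{where } Q=\sum_ja_ju_ju_j^\top .$$

Here $F$ is the function from Appendix A.3. Rescale the weights so that $\sum_ja_j=\operatorname{tr}Q=d$. This minimizes $F$ along the ray through $Q$, so afterwards $\det Q\ge e^{-d}$.

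Each $u_j$ lies on the boundary of some member of the family. That member contains $B$, so it is contained in $\{x:\langle x,u_j\rangle\le1\}$. It therefore suffices to bound the volume of

$$T=\{x:\langle x,u_j\rangle\le1\text{ for all }j\in S\}.$$

For $x\in T$, the exact constraint $\sum_ja_ju_j=0$ gives

$$\sum_ja_j|\langle x,u_j\rangle|=2\sum_ja_j\max\{\langle x,u_j\rangle,0\}\le2d .$$

The left side is the support function of $Z$, so $T\subseteq2d\,Z^\circ$. Determinants of unit vectors have absolute value at most one. The zonotope formula and Cauchy–Binet thus give $\operatorname{vol}(Z)\ge2^d\det Q\ge(2/e)^d$. Therefore

$$\operatorname{vol}(T)\le\frac{(2d)^d\omega_d^2}{(2/e)^d}=(ed)^d\omega_d^2\le(2\pi e^3d)^{d/2}\operatorname{vol}(K). \qquad∎$$

**Optimality of the exponent.** Take half-spaces tangent to $B$ whose intersection has volume arbitrarily close to $\omega_d$. The intersection of any $2d$ of them contains an intersection of $2d$ slabs $\{|\langle x,u_j\rangle|\le1\}$ with unit normals.

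By the inequality of Šidák (1967), the standard Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Here the product exceeds $0.68^{2d}$, so the volume is at least $(2\pi)^{d/2}\,0.68^{2d}>1$. The factor in Theorem 5.1 must thus be at least $1/\omega_d\ge(d/(2\pi e))^{d/2}$.
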